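\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,mathtools,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\operatorname{d}\!}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Joint Distribution of Inter-Node Distances in a Ball, for Any Number of Nodes and Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution of a random geometric graph (RGG) is obtained by integrating against the joint distribution of the distances between its nodes. Badiu and Coon found the latter for three nodes in a disk. We find it for any number $n\geq2$ of independent uniform nodes in a ball of any dimension $d$. For $n\geq d+2$ the distances are algebraically dependent, and we give the density of a set of coordinates that determines them all. The density is a finite sum of Gaussian orthant probabilities with explicit algebraic coefficients. We also determine exactly which dimension of orthant probability is needed. If only lower-dimensional ones with algebraic covariances are allowed, no finite number of algebraic operations, exponentials and logarithms produces the density, except in the cases where it is already piecewise elementary. These cases are precisely $d\leq3$, or $n\leq3$, or $n=4$ with $d$ odd. Finally, we write out the formulas for the disk and the three-dimensional ball.
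\end{abstract}

\section{Introduction}

Whether two devices in a wireless network share a link depends mainly on how far apart they are. When the devices are placed at random, the network is described by a random geometric graph (RGG), with either a fixed connection range or a distance-dependent link probability~\cite{Penrose}. The links of such a graph are dependent because the distances are. An exact description of the topology therefore calls for the joint distribution of all inter-node distances.

For two nodes in a $d$-dimensional ball, the distance distribution is classical~\cite{Hammersley}. Badiu and Coon~\cite{BC} derived the joint pdf for three nodes in a disk, used it to bound the entropy of larger graphs, and left the case of more nodes open. Later studies of RGG entropy have treated limits of large dimension or many nodes~\cite{BD,VCB}. We know of no formula for the joint distribution with general $n$ and $d$.

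A standard argument of integral geometry~\cite{Santalo} reduces the problem to the volume of an intersection of $n$ congruent balls. Elementary formulas for such volumes exist in the plane~\cite{Kratky} and in three dimensions~\cite{Powell,Lustig}, and they could be combined with that argument when $d\leq 3$. In general dimension, Edelsbrunner's inclusion--exclusion formulas~\cite{Edelsbrunner} reduce unions of balls to intersections of at most $d+1$ of them, which remain to be evaluated. Closest to our calculation is the work of Aomoto and Machida~\cite{AM1,AM2}, whose identities relate the volume of a simplex with spherical faces, and its differential, to the volumes of its curved faces.

In this paper, we obtain the joint distribution for every $n$ and $d$ when the nodes are independent and uniform in a ball (Proposition~\ref{prop:pdf}). The formula is a finite combination of Gaussian orthant probabilities, i.e., of solid angles, and it contains the result of~\cite{BC} as the case $n=3$, $d=2$. We then show that it is as simple as possible in the following sense. Whenever it involves orthant probabilities of even dimension $2k\geq4$ at most, the density is not an elementary expression in lower-dimensional ones with algebraic covariances (Proposition~\ref{prop:opt}). This identifies all pairs $(n,d)$ that admit an elementary formula like the one in~\cite{BC}. For instance, four nodes admit one in $\mathbb{R}^3$ and in $\mathbb{R}^5$, but not in $\mathbb{R}^4$.

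\section{Random Geometric Graph}
\subsection{Model}
Let $n\geq2$, $d\geq1$ and $[n]=\{1,\ldots,n\}$. The node locations $Z_1,\ldots,Z_n$ are independent and uniform in a ball $\mathcal{K}\subset\mathbb{R}^d$ of diameter $D$ and volume $|\mathcal{K}|$. We write $\tau=D^2/4$ and $R_{ij}=\|Z_i-Z_j\|$. Given the locations, the edge indicators $X_{ij}$ of the graph $G_n$ are independent, and $X_{ij}=1$ with probability $p(R_{ij})$, where $p$ is the connection function.

\subsection{Probability Distribution and Entropy}
The Cayley--Menger determinant of any $d+2$ nodes vanishes. For $n\geq d+2$, the vector of all distances therefore has no pdf, and we need free coordinates. We take
\[
\bm{R}=(R_{ij})_{i<j,\ i\leq d},
\]
together with signs $\bm{\varepsilon}=(\varepsilon_j)_{j\geq d+2}$. Here $\varepsilon_j$ records whether $Z_j$ and $Z_{d+1}$ are on the same side of the hyperplane through $Z_1,\ldots,Z_d$. For $n\leq d+1$ there are no signs and $\bm{R}$ lists all distances. In every case, $(\bm{R},\bm{\varepsilon})$ almost surely determines the configuration up to isometry, and hence all distances.

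Let $f(\bm{r},\bm{\varepsilon})$ be the density of these coordinates with respect to Lebesgue measure times counting measure. The graph has edge indicators $(x_{ij})$ with probability
\begin{equation}\label{eq:pmf}
\sum_{\bm{\varepsilon}}\int f(\bm{r},\bm{\varepsilon})\prod_{i<j}p(r_{ij})^{x_{ij}}[1-p(r_{ij})]^{1-x_{ij}}\dd\bm{r}.
\end{equation}
These probabilities determine the entropy $H(G_n)$. Since $H(G_n)/\binom{n}{2}$ is nonincreasing~\cite{BC}, they also bound the entropy of every larger graph.

\section{Joint PDF of Inter-Node Distances for All $n$ and $d$}\label{sec:pdf}
We first introduce some notation. Fix locations $z_1,\ldots,z_n$. The letters $I,J,M$ denote nonempty subsets of $[n]$ with at most $d+1$ elements, and $J\pm i$ is $J$ with $i$ added or removed.

Let $c_J$ and $\rho_J$ be the center and radius of the smallest sphere through $(z_j)_{j\in J}$; thus $c_J$ is in the affine hull of these points. Let $\Delta_J$ be $(|J|-1)!$ times the volume of the simplex they span, and put
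\[
h_J=\sqrt{\tau-\rho_J^2}.
\]
For $|J|\leq d$ and $i\notin J$, let $\delta_{J,i}$ be the signed distance of $c_{J+i}$ from the affine hull of $(z_j)_{j\in J}$, positive on the side of $z_i$. All of these are algebraic functions of the distances.

We assume \emph{general position}: each $(z_j)_{j\in J}$ is affinely independent, and $\|z_i-c_J\|\neq\rho_J$ for $i\notin J$. This holds almost surely and implies $\delta_{J,i}\neq0$. We call $I$ \emph{enclosing} if $\|z_l-c_I\|<\rho_I$ for all $l\notin I$, and \emph{active} if in addition $\rho_I<D/2$.

The formula has two ingredients. The first is a family of coefficients $C_J^e$. Set $C_J^{d+1}=0$ and $C_J^d=\one\{|J|=1\}$, and for $e=d-1,\ldots,0$ let
\begin{equation}\label{eq:C}
C_J^e=\frac{2\pi h_J^2}{e+2}\,C_J^{e+2}-\frac{1}{e+1}\sum_{i\in J}\delta_{J-i,i}\,C_{J-i}^{e+1},
\end{equation}
where the sum is omitted if $|J|=1$. By induction, $C_J^e=0$ unless $d+1-|J|-e$ is even and nonnegative.

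The second ingredient consists of orthant probabilities. An \emph{orthant probability of dimension $q$} is the probability that all $q$ coordinates of a nondegenerate centered Gaussian vector are positive. For $q\leq3$, it is given in terms of the correlations $\varrho_{ij}$ by the classical formula
\begin{equation}\label{eq:low}
2^{-q}\Big(1+\frac{2}{\pi}\sum_{i<j}\arcsin\varrho_{ij}\Big).
\end{equation}
For an active set $I$, let $(g_i)_{i\in I}$ be centered Gaussian with
\begin{equation}\label{eq:cov}
E[g_ig_j]=\tau-r_{ij}^2/2 .
\end{equation}
This matrix is positive definite, see~\eqref{eq:g}. Let $\sigma_i=\sigma_i(I)$ be the sign of $\delta_{I-i,i}$, which is also the sign of the $i$th barycentric coordinate of $c_I$. For $J\subseteq I$ and any $j\in J$, put $\sigma_{J,I}=\prod_{i\in I\setminus J}\sigma_i$ and
\begin{align*}
\alpha_{J,I}&=\sigma_{J,I}\,P\big(\sigma_ig_i>0\ \forall i\in I\setminus J\ \big|\ g_l=0\ \forall l\in J\big),\\
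\beta_{J,I}&=2\sigma_{J,I}\,P\big(g_j>0,\ \sigma_i(g_i-g_j)>0\ \forall i\in I\setminus J\\
&\hspace{10em}\big|\ g_l-g_j=0\ \forall l\in J\big).
\end{align*}
Up to constant factors, these are orthant probabilities of dimensions $|I|-|J|$ and $|I|-|J|+1$. Note that $\alpha_{I,I}=\beta_{I,I}=1$.

\begin{proposition}\label{prop:pdf}
Let $n\geq2$ nodes be independent and uniform in a ball of diameter $D$ in $\mathbb{R}^d$. If $(\bm{r},\bm{\varepsilon})$ are the coordinates of a configuration in general position, then
\begin{equation}\label{eq:pdf}
f(\bm{r},\bm{\varepsilon})=\Lambda(\bm{r})\sum_{I\text{ active}}W_I,
\end{equation}
and $f=0$ otherwise. Here
\begin{equation}\label{eq:W}
W_I=\sum_{\emptyset\neq J\subseteq I}\big(C_J^0\,\beta_{J,I}+2h_JC_J^1\,\alpha_{J,I}\big)
\end{equation}
and, with $\omega_l=2\pi^{l/2}/\Gamma(l/2)$,
\begin{multline}\label{eq:Lambda}
\Lambda(\bm{r})=\frac{1}{|\mathcal{K}|^n}\prod_{j=2}^{\min(n,d+1)}\omega_{d+2-j}\prod_{i<j,\ i\leq d}r_{ij}\\
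\times\begin{cases}\Delta_{[n]}^{\,d-n},& n\leq d+1,\\[2pt]
\prod_{j=d+1}^n\Delta_{[d]+j}^{-1},& n\geq d+1.\end{cases}
\end{multline}
The sum in~\eqref{eq:pdf} is the volume of the intersection of the $n$ balls of diameter $D$ centered at the nodes.
\end{proposition}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Active sets explain the four cases in~\cite{BC}. For three nodes, a pair is enclosing exactly when it is the longest side of an obtuse triangle, and the triple is active exactly when its circumdiameter is less than $D$.

\section{Bounding the Complexity of the PDF}\label{sec:opt}
We now ask whether simpler functions could replace those in~\eqref{eq:W}. Let $\mathcal{O}_q$ be the family of orthant probabilities of dimension at most $q$ whose covariances are algebraic functions of $\bm{r}$ over $\mathbb{C}$.

A function on a connected open set is \emph{elementary over $\mathcal{O}_q$} if it ends a finite sequence of complex-valued analytic functions, each of which belongs to $\mathcal{O}_q$, or is algebraic over $\bm{r}$ and the earlier terms, or is the exponential or a logarithm of an earlier term. For $q\leq3$, this is the usual notion of an elementary function, by~\eqref{eq:low}.

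\begin{proposition}\label{prop:opt}
In the setting of Proposition~\ref{prop:pdf}, let $m$ be the largest integer with $m\leq\min(n,d)$ and $m\equiv d\pmod 2$, and let $k=\lfloor m/2\rfloor$.
\begin{enumerate}
\item Near each configuration in general position with all $\rho_I\neq D/2$, the density $f$ is a linear combination of members of $\mathcal{O}_{2k}$ with algebraic coefficients.
\item If $k\geq2$, then for some $\bm{\varepsilon}$ there is a nonempty open set of values of $\bm{r}$ such that $f$ is not elementary over $\mathcal{O}_{2k-1}$ on any nonempty open subset of it.
\end{enumerate}
\end{proposition}

The proof follows the dependence on the size of the ball. We keep the nodes fixed and replace $\tau$ by a variable $t$ in all the definitions above. A prime denotes $\dd/\dd t$.

\begin{lemma}\label{lem:ode}
Let $I$ be enclosing and $t>\rho_I^2$, and omit the index $I$ from $\alpha$ and $\beta$. The derivative of $W_I$ of order $\lceil d/2\rceil$ is $\pi^{d/2}\sum_{j\in I}\beta_{\{j\}}$ for even $d$, and $\pi^{(d-1)/2}t^{-1/2}\sum_{j\in I}\alpha_{\{j\}}$ for odd $d$. Moreover,
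\begin{equation}\label{eq:ode}
\beta_J'=\sum_{i\in I\setminus J}\frac{\delta_{J,i}\,\alpha_{J+i}}{2\pi h_J^2h_{J+i}},\qquad
\alpha_J'=\sum_{i\in I\setminus J}\frac{\delta_{J,i}\,\beta_{J+i}'}{2h_J}.
\end{equation}
\end{lemma}

The lemma is proved at the end of the appendix. We use it to write the density through iterated integrals, as Aomoto did for spherical volumes~\cite{Aomoto}. We also need four known results.

\begin{itemize}
\item \emph{Schl\"afli--Plackett formula}~\cite{Plackett}. An orthant probability $P$ satisfies $\partial P/\partial\varrho_{ij}=P_{ij}/(2\pi\sqrt{1-\varrho_{ij}^2})$. Here $P_{ij}$ is the orthant probability of the other coordinates, given that coordinates $i$ and $j$ vanish.
\item \emph{Independence of iterated integrals}~\cite[Thm.~1]{DDMS}. Let $\mathbb{A}$ be a differential subfield of a differential field with constants $\mathbb{C}$. Let $\mathcal{X}\subset\mathbb{A}$ be such that no nontrivial $\mathbb{C}$-linear combination of its members is a derivative in $\mathbb{A}$. If elements $\langle w\rangle$, indexed by the words over $\mathcal{X}$, satisfy $\langle\emptyset\rangle=1$ and $\langle xw\rangle'=x\langle w\rangle$, then they are linearly independent over $\mathbb{A}$.
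\item \emph{Radford's theorem}~\cite{Radford}. In characteristic zero, the shuffle algebra on a totally ordered alphabet is the polynomial algebra on the Lyndon words, i.e., the nonempty words that are strictly smaller than all their nontrivial rotations.
\item \emph{Liouville's theorem}~\cite{Rosenlicht}. Let $\mathbb{E}$ be a differential field with constants $\mathbb{C}$. If $F'\in\mathbb{E}$ and $F$ lies in an elementary extension of $\mathbb{E}$ with the same constants, then $F'=v'+\sum_i c_iv_i'/v_i$ for some $v,v_i\in\mathbb{E}$ and $c_i\in\mathbb{C}$.
\end{itemize}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:opt}]
For the first claim, the active sets and the signs are locally constant, and $|I|\leq\min(n,d+1)\leq m+1$. By the parity rule after~\eqref{eq:C}, the dimensions occurring in~\eqref{eq:W} are at most $|I|$ for even $d$ and at most $|I|-1$ for odd $d$. Both bounds are at most $2k+1$.

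Now let $P$ be an orthant probability of odd dimension. It equals the probability that no coordinate is positive, so inclusion--exclusion expresses $2P$ through orthant probabilities of lower dimension. This proves the first claim. We prove the second in five steps.

\emph{1) Reduction to one variable.} Let $I=[m]$. Place $z_1,\ldots,z_m$ so close to the vertices of a small regular simplex that $\rho_I<D/2$ and $\delta_{J,i}>0$ whenever $J+i\subseteq I$. By~\eqref{eq:half} with $v=0$, the only enclosing set of these $m$ nodes is $I$.

Let $\bar z$ be their centroid and $\mu=\frac1m\sum_{i\leq m}\|z_i-\bar z\|^2$. Place the other nodes at distance less than $\mu/D$ from $\bar z$. If $\|y-z_i\|^2\leq t$ for all $i\leq m$, averaging gives
\[
\|y-\bar z\|\leq\sqrt{t-\mu}\leq\sqrt t-\mu/(2\sqrt t).
\]
So for $t$ near $\tau$ the balls around the other nodes do not affect the intersection, and $f=\Lambda W_I$. For a suitable $\bm{\varepsilon}$, these conditions and general position define a nonempty open set of values of $\bm{r}$.

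Suppose that $f$ is elementary over $\mathcal{O}_{2k-1}$ on a nonempty open subset. Shrink it so that the algebraic equations involved have nonvanishing leading coefficients. The expression can then be restricted to any line segment in it. Choose $\bm{r}$ there such that the radii $\rho_J$, for $J\subseteq I$ and $|J|\geq2$, are distinct. This is possible because they are distinct analytic functions of the locations.

The function $\Lambda$ is homogeneous, and scaling the nodes by $x$ turns $W_I(\tau)$ into $x^dW_I(\tau/x^2)$. Restricting to the ray through $\bm{r}$, we find that $W_I(t)$ is elementary, near $\tau$, over orthant probabilities of dimension less than $2k$ with covariances algebraic in $t$.

\emph{2) A triangular system.} Let $F=\sum_j\beta_{\{j\}}$ for even $d$ and $F=\sum_j\alpha_{\{j\}}$ for odd $d$. By~\eqref{eq:ode},
\begin{equation}\label{eq:system}
F'=\sum_Mu_M\,\alpha_M,\qquad
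\alpha_J'=\sum_{M\supset J,\ |M|=|J|+2}u_{J,M}\,\alpha_M ,
\end{equation}
where $M\subseteq I$ and
\[
u_{J,M}=\frac{1}{4\pi h_Jh_M}\sum_{(i,l)}\frac{\delta_{J,i}\,\delta_{J+i,l}}{t-\rho_{J+i}^2}.
\]
The last sum is over the two orderings of $M\setminus J$. For even $d$, the first sum in~\eqref{eq:system} is over pairs $M=\{i,j\}$, with $u_M=r_{ij}/(2\pi t\,h_M)$. For odd $d$, it is over triples, with $u_M=\sum_{j\in M}u_{\{j\},M}$.

Let $\mathcal{U}$ consist of the $u_M$ and of the $u_{J,M}$ with $|J|\geq2$ and $|J|\equiv m\pmod2$. Each member of $\mathcal{U}$ is a rational function divided by a radical $h_M$, $\sqrt t\,h_M$ or $h_Jh_M$. Since the $\delta$'s are positive, the rational function has a simple pole at a point where the radical is nonzero. So $u\dd t$ has a nonzero residue for each $u\in\mathcal{U}$.

We claim that no nontrivial combination $\sum_uc_uu$ is the derivative of an algebraic function $b$. By taking a trace, we may assume that $b$ lies in the field generated over $\mathbb{C}(t)$ by all the $h_J$. As the radii are distinct, different members of $\mathcal{U}$ transform by different characters of its Galois group. Projecting onto one character commutes with differentiation, so each $c_uu$ is itself a derivative. The nonzero residue then forces $c_u=0$.

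\emph{3) A polynomial ring.} We work in the field of germs of meromorphic functions on intervals $(\tau,\tau+\epsilon)$. Let $\mathbb{A}$ be the subfield of algebraic functions. Extend $\mathcal{U}$ to a $\mathbb{C}$-basis $\mathcal{X}$ of a complement of $\{b':b\in\mathbb{A}\}$ in $\mathbb{A}$. Order $\mathcal{X}$ so that members of $\mathcal{U}$ with smaller $|M|$ come earlier.

Put $\langle\emptyset\rangle=1$ and let $\langle xw\rangle$ be a fixed primitive of $x\langle w\rangle$. These elements are linearly independent over $\mathbb{A}$. Let $\mathcal{A}_l$ be the $\mathbb{A}$-span of those indexed by words of length at most $l$.

Every element of $\mathbb{A}$ has the form $b'+\sum_xc_xx$. Integration by parts and induction on $l$ therefore show that primitives of elements of $\mathcal{A}_l$ lie in $\mathcal{A}_{l+1}$. The product rule and induction show that a product $\langle w_1\rangle\langle w_2\rangle$ is given by the shuffle of $w_1$ and $w_2$, up to shorter words.

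By Radford's theorem, $\bigcup_l\mathcal{A}_l$ is thus a polynomial ring over $\mathbb{A}$ in the variables $\langle\ell\rangle$, where $\ell$ runs over the Lyndon words. If $\langle\ell\rangle$ is given degree $|\ell|$, then $\mathcal{A}_l$ consists of the polynomials of degree at most $l$.

Let $\mathcal{B}$ be the polynomial ring in the variables with $|\ell|<k$, and let $\mathbb{E}$ be its field of fractions. Then $\mathcal{A}_{k-1}\subseteq\mathcal{B}$, and $\mathcal{B}$ is closed under differentiation.

\emph{4) The position of $F$.} By the Schl\"afli--Plackett formula and induction, an orthant probability of dimension $q$ with algebraic covariances lies in $\mathcal{A}_{\lfloor q/2\rfloor}$. Hence $W_I$ lies in an elementary extension of $\mathbb{E}$. Such an extension is a differential field, so it contains $F$ by Lemma~\ref{lem:ode}.

On the other hand, integrating~\eqref{eq:system} from $\alpha_I=1$ gives $F'\in\mathcal{A}_{k-1}$ and
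\[
F\in\sum\big\langle u_{M_1}u_{M_1,M_2}\cdots u_{M_{k-1},M_k}\big\rangle+\mathcal{A}_{k-1}.
\]
The sum is over all chains $M_1\subset\cdots\subset M_k=I$ that gain two elements at each step. The words in it are distinct, have length $k$, and are strictly increasing, hence Lyndon. Therefore $F\notin\mathcal{B}$.

\emph{5) Contradiction.} We first check that no irreducible $P\in\mathcal{B}$ divides $P'$. Scale $P$ so that some monomial of top degree has coefficient $1$. Differentiation lowers the degree of each variable, so $\deg P'\leq\deg P$ and this monomial is absent from $P'$. If $P$ divided $P'$, we would have $P'=0$ and thus $P\in\mathbb{C}$, which is impossible.

Apply Liouville's theorem and factor the $v_i$ over $\mathcal{B}$. We get
\[
F'=v'+\sum_Pc_P\frac{P'}{P}+b,\qquad v\in\mathbb{E},\ b\in\mathbb{A},
\]
with finitely many non-associate irreducibles $P$. If $v$ had a pole of order $N\geq1$ at some irreducible, then $v'$ would have a pole of order $N+1\geq2$ there, which no other term can cancel. Hence $v\in\mathcal{B}$. The simple poles then give $c_P=0$ for all $P$.

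So $F-v$ is a primitive of $b$ and lies in $\mathcal{A}_1$. Since $k\geq2$, we have $\mathcal{A}_1\subseteq\mathcal{B}$. Thus $F\in\mathcal{B}$, contrary to Step~4.
\end{IEEEproof}

Call $f$ \emph{piecewise elementary} if it is elementary near almost every point.

\begin{corollary}\label{cor:elem}
For independent uniform nodes in a ball, $f$ is piecewise elementary if and only if $d\leq3$, or $n\leq3$, or $n=4$ and $d$ is odd.
\end{corollary}
\begin{IEEEproof}
These are exactly the cases with $k\leq1$. In them, use the first part of Proposition~\ref{prop:opt} and~\eqref{eq:low}. In all other cases, use the second part.
\end{IEEEproof}

When $k=2$, the additional functions are volumes of spherical tetrahedra, for which dilogarithm formulas are available~\cite{Murakami}.

\section{Explicit Examples}
We begin with the disk. Following~\cite{BC}, let $\varphi(x)=\arccos x-x\sqrt{1-x^2}$.

\begin{corollary}
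For $n\geq3$ independent uniform nodes in a disk of diameter $D$, and configurations in general position,
\[
f=\frac{4\pi r_{12}}{(\pi\tau)^n}\prod_{j=3}^n\frac{r_{1j}r_{2j}}{\Delta_{\{1,2,j\}}}\sum_{I\text{ active}}W_I .
\]
For a pair, $W_{\{i,j\}}=2\tau\varphi(r_{ij}/D)$. For a triple,
\[
W_I=\frac{\Delta_I}{2}+\tau\Big[\sum_{l\in I}\sigma_l\,\varphi\Big(\frac{r_{I-l}}{D}\Big)-\frac{\pi}{2}\Big],
\]
where $r_{I-l}$ is the side opposite $z_l$, and $\sigma_l=-1$ exactly when the angle at $z_l$ is obtuse.
\end{corollary}
\begin{IEEEproof}
Recursion~\eqref{eq:C} gives $C_{\{j\}}^0=\pi\tau$, $C_{\{i,j\}}^1=-r_{ij}/2$, and $C_J^0=\Delta_J/2$ for $|J|=3$. The correlation of $g_j$ and $g_i-g_j$ is $-r_{ij}/D$. That of $g_i-g_j$ and $g_l-g_j$ is the cosine of the angle at $z_j$.

For a pair, \eqref{eq:low} yields $\pi\beta_{\{j\},I}=\arccos(r_{ij}/D)$. For a triple, the angles add up to $\pi$ and at most one is obtuse, so~\eqref{eq:low} yields
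\[
\pi\sum_{j\in I}\beta_{\{j\},I}=\sum_{l\in I}\sigma_l\arccos\frac{r_{I-l}}{D}-\frac\pi2,\qquad \alpha_{I-l,I}=\frac{\sigma_l}{2}.
\]
Substitution into~\eqref{eq:W} completes the proof.
\end{IEEEproof}

For $n=3$ and circumradius $\rho<D/2$, both acute and obtuse triangles give
\[
f=\frac{128\rho}{\pi^2D^4}\Big[\sum_{i<j}\varphi\Big(\frac{r_{ij}}{D}\Big)-\frac\pi2+\frac{2\Delta_{[3]}}{D^2}\Big].
\]
This merges the first two cases of~\cite[Prop.~1]{BC}. For $\rho>D/2$, only the longest side of an obtuse triangle can be active, which gives the other two.

For $d=3$ and any $n$, recursion~\eqref{eq:C} turns~\eqref{eq:W} into
\begin{multline*}
W_I=\frac{4\pi}{3}\tau^{3/2}\sum_{j}\alpha_{\{j\},I}-\pi\sum_{i<j}r_{ij}\Big(\tau-\frac{r_{ij}^2}{12}\Big)\beta_{\{i,j\},I}\\
+\frac13\sum_{|J|=3}h_J\Delta_J\,\alpha_{J,I}-\frac{\Delta_I}{6}\one\{|I|=4\}.
\end{multline*}
All sums are within $I$, and every probability is given by~\eqref{eq:low}.

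As a check, take four nodes at mutual distance $1$ with $D=2$, and put $\theta=\arcsin\frac13$. Only $I=[4]$ is active. We have $\alpha_{\{j\},I}=\frac18+\frac{3\theta}{4\pi}$ and $\beta_{\{i,j\},I}=\frac14-\frac{\theta}{2\pi}$, so
\[
W_I=\frac{27}{4}\theta-\frac{17\pi}{24}+\frac{\sqrt2}{4}\approx0.422 .
\]
This is the known volume of the Reuleaux tetrahedron, see~\cite{Finch}.

\section{Conclusion}
We found the joint distribution of the distances between any number of independent uniform nodes in a ball of any dimension. We also determined when its density is piecewise elementary and, in the other cases, the least dimension of orthant probabilities with algebraic covariances that suffices to express it. The integrand in the graph distribution~\eqref{eq:pmf} is now explicit for every $n$ and $d$. Evaluating that integral for a given connection function is a separate problem, which we have not addressed.

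\appendix
Fix nodes in general position and let
\[
V(t)=\operatorname{vol}\{y\in\mathbb{R}^d:\max_j\|y-z_j\|^2\leq t\}.
\]
We first show that $f=\Lambda V(\tau)$, and then compute $V$ through its Laplace transform. Two ideas are borrowed. Farthest-point Voronoi cells, and the shift of dimension by two under differentiation in the radius, are used in work on the Kneser--Poulsen conjecture~\cite{BezdekConnelly}. Identity~\eqref{eq:dec} is a Gaussian version of the decomposition of a polytope into signed cones by Agapito and Godinho~\cite{AG}; we prove it directly.

\subsection{Change of Variables}
The translations that move a configuration into $\mathcal{K}$ form a set of volume $V(\tau)$. Hence $(Z_j-Z_1)_{j\geq2}$ has density $|\mathcal{K}|^{-n}V(\tau)$, which depends only on the distances. We now add the nodes one at a time.

For $2\leq j\leq\min(n,d+1)$, describe $z_j$ by its projection onto the affine hull of the earlier nodes, its height $\Delta_{[j]}/\Delta_{[j-1]}$ above that hull, and a unit vector in $\mathbb{R}^{d+2-j}$. The projection and the height range over a half-space of dimension $j-1$. There the map to $(r_{ij}^2/2)_{i<j}$ is injective, with Jacobian $|\det(z_j-z_i)_{i<j}|=\Delta_{[j]}$. After integration over the unit vector, node $j$ contributes
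\[
\omega_{d+2-j}\,\frac{\Delta_{[j]}^{d-j}}{\Delta_{[j-1]}^{d+1-j}}\prod_{i<j}r_{ij}\dd r_{ij}.
\]
Likewise, a node $j\geq d+2$ contributes $\Delta_{[d]+j}^{-1}\prod_{i\leq d}r_{ij}\dd r_{ij}$ for each value of $\varepsilon_j$. The powers of $\Delta_{[j]}$ telescope, and we obtain $f=\Lambda V(\tau)$.

\subsection{Gaussian Measures of Voronoi Faces}
The points equidistant from $(z_j)_{j\in J}$ form an affine space $L_J=c_J+N_J$, where $N_J$ is the linear space orthogonal to their affine hull. Let $\xi_J$ be standard Gaussian in $N_J$.

For $y\in L_J$ and $i\notin J$, let $\chi_i(y)=\one\{\|y-z_i\|<\|y-z_j\|\}$, where $j\in J$ is arbitrary. If $|J|\leq d$, write the projection of $z_i-c_J$ onto $N_J$ as $\eta_i\nu_i$, with $\eta_i>0$ and $\|\nu_i\|=1$. Then $c_{J+i}=c_J+\delta_{J,i}\nu_i$ and $\rho_{J+i}^2=\rho_J^2+\delta_{J,i}^2$. For $y=c_J+v\in L_J$,
\begin{equation}\label{eq:half}
\|y-z_j\|^2-\|y-z_i\|^2=2\eta_i\,(v\cdot\nu_i-\delta_{J,i}).
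\end{equation}
So $\chi_i$ is the indicator of a half-space of $L_J$ bounded by $L_{J+i}$. By general position, these hyperplanes are distinct.

For $s>0$, $Y=c_J+\xi_J/\sqrt{2s}$ and enclosing $I\supseteq J$, define
\begin{align*}
\Phi_J(s)&=E\prod_{i\notin J}\chi_i(Y),\\
\Phi_{J,I}(s)&=E\prod_{i\in I\setminus J}\big(\chi_i(Y)-\one\{\sigma_i(I)<0\}\big).
\end{align*}
Splitting $\mathbb{R}^d$ according to the farthest node gives
\begin{align}
\int_0^\infty e^{-st}V(t)\dd t&=\frac1s\int_{\mathbb{R}^d}e^{-s\max_j\|y-z_j\|^2}\dd y\nonumber\\
&=\frac1s\Big(\frac\pi s\Big)^{d/2}\sum_{j=1}^n\Phi_{\{j\}}(s).\label{eq:LV}
\end{align}

The density $\gamma_s$ of $\xi_J/\sqrt{2s}$ satisfies $\partial_s\gamma_s=\operatorname{div}(v\gamma_s)/(2s)$. Apply the divergence theorem on each cell cut out by the hyperplanes $L_{J+i}$. Across $L_{J+i}$, the integrand jumps by the product of its remaining factors. On $L_{J+i}$ we have $v\cdot\nu_i=\delta_{J,i}$, and $\gamma_s$ equals $\sqrt{s/\pi}\,e^{-s\delta_{J,i}^2}$ times the corresponding density for $J+i$. Thus, for $|J|\leq d$,
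\begin{equation}\label{eq:Phi}
\frac{\dd\Phi_J}{\dd s}=-\frac{1}{2\sqrt{\pi s}}\sum_{i\notin J}\delta_{J,i}\,e^{-s\delta_{J,i}^2}\,\Phi_{J+i}.
\end{equation}
The same equation holds for the $\Phi_{J,I}$, with $i$ ranging over $I\setminus J$. For $|J|=d+1$, both functions are constant.

\subsection{Decomposition over Enclosing Sets}
Fix $J\subseteq I$ and let $a=c_I-c_J\in N_J$. Then $\|a\|^2=\rho_I^2-\rho_J^2$, and $a\cdot\nu_i=\delta_{J,i}$ for $i\in I\setminus J$. Consider the cone
\[
Q=\{v\in N_J:\ \sigma_i\,v\cdot\nu_i>0\text{ for all }i\in I\setminus J\}.
\]
By~\eqref{eq:half}, $\Phi_{J,I}(s)=\sigma_{J,I}P(\xi_J-\sqrt{2s}\,a\in Q)$. Shifting the Gaussian density gives
\begin{equation}\label{eq:shift}
\Phi_{J,I}(s)=\sigma_{J,I}\,e^{-s\|a\|^2}E\big[\one_Q(\xi_J)\,e^{-\sqrt{2s}\,a\cdot\xi_J}\big].
\end{equation}
If $\lambda_i$ are the barycentric coordinates of $c_I$, then projection onto $N_J$ gives $a=\sum_{i\in I\setminus J}\lambda_i\eta_i\nu_i$. Since $\lambda_i$ has sign $\sigma_i$,
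\begin{equation}\label{eq:pos}
a\cdot v\geq0\quad\text{for all }v\in Q.
\end{equation}
For $J\neq I$ we have $a\neq0$, so $\Phi_{J,I}(s)\to0$ as $s\to\infty$. Also $\Phi_{I,I}=1$.

We claim that
\begin{equation}\label{eq:dec}
\Phi_J=\sum_{I\supseteq J,\ I\text{ enclosing}}\Phi_{J,I}.
\end{equation}
As $s\to\infty$, both sides tend to $\one\{J\text{ is enclosing}\}$. If $|J|=\min(n,d+1)$, both are constant, hence equal. For smaller $J$, assume the claim for all the sets $J+i$. Then~\eqref{eq:Phi} shows that the two sides have the same derivative. This proves~\eqref{eq:dec} by downward induction.

\subsection{Inversion of the Laplace Transform}
Fix an enclosing $I$, and replace $\tau$ by $t>\rho_I^2$. With a standard Gaussian $\xi\in\mathbb{R}^d$ and an independent standard Gaussian scalar $\zeta$, the vector
\begin{equation}\label{eq:g}
g_i=\xi\cdot(z_i-c_I)+h_I\zeta,\qquad i\in I,
\end{equation}
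has covariance~\eqref{eq:cov}. It is nondegenerate because the vectors $(z_i-c_I,h_I)$ are linearly independent.

Conditioning on $g_l-g_j=0$ for $l\in J$ replaces $\xi$ by $\xi_J$. Then $g_j=h_I\zeta-a\cdot\xi_J$, which has variance $h_J^2$, and $g_i-g_j=\eta_i\,\xi_J\cdot\nu_i$. Conditioning further on $g_j=0$ multiplies the density of $\xi_J$ by $(h_J/h_I)e^{-(a\cdot\xi_J)^2/(2h_I^2)}$. Therefore
\begin{align*}
\beta_{J,I}&=2\sigma_{J,I}\,P(\xi_J\in Q,\ h_I\zeta>a\cdot\xi_J),\\
\frac{\alpha_{J,I}}{\pi h_J}&=\frac{\sigma_{J,I}}{\pi h_I}E\big[\one_Q(\xi_J)\,e^{-(a\cdot\xi_J)^2/(2h_I^2)}\big].
\end{align*}

Define functions $U_{J,I}^e(t)$ that vanish for $t\leq\rho_I^2$ and are otherwise given by
\[
U_{J,I}^{-1}=\frac{\alpha_{J,I}}{\pi h_J},\quad U_{J,I}^0=\beta_{J,I},\quad U_{J,I}^e=\pi\int_0^tU_{J,I}^{e-2}\ \ (e\geq1).
\]
They are locally integrable, grow at most polynomially, and are analytic for $t>\rho_I^2$. For $b\geq0$, we have the standard transforms
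\begin{align*}
\int_0^\infty \exp(-sx)\,2P(\sqrt x\,\zeta>b)\dd x&=\frac{\exp(-b\sqrt{2s})}{s},\\
\int_0^\infty \frac{\exp(-sx-b^2/(2x))}{\pi\sqrt x}\dd x&=\frac{\exp(-b\sqrt{2s})}{\sqrt{\pi s}}.
\end{align*}
By~\eqref{eq:pos}, they apply with $b=a\cdot\xi_J$ and $x=h_I^2$. Comparing with~\eqref{eq:shift}, we obtain
\begin{multline}\label{eq:LU}
\int_0^\infty \exp(-st)\,U_{J,I}^e(t)\dd t\\
=\frac1s\Big(\frac\pi s\Big)^{e/2}\exp(-s\rho_J^2)\,\Phi_{J,I}(s)
\end{multline}
for $e=-1,0$, and then for all $e\geq1$ by integration.

Equations~\eqref{eq:LV}, \eqref{eq:dec} and~\eqref{eq:LU} show that the two sides of
\begin{equation}\label{eq:VU}
V(t)=\sum_{I\text{ enclosing}}\ \sum_{j\in I}U_{\{j\},I}^d(t)
\end{equation}
have the same Laplace transform. Both are continuous, so they are equal. At $t=\tau$, only the active sets contribute.

\subsection{Lowering the Dimension}
Multiplication by $h_J^2=t-\rho_J^2$ acts on Laplace transforms as $-(\dd/\dd s+\rho_J^2)$. Apply this to~\eqref{eq:LU} with $e-2$ in place of $e$, and use~\eqref{eq:Phi} for $\Phi_{J,I}$. For $e\geq1$ and $t>\rho_I^2$, the result is
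\begin{equation}\label{eq:rec}
e\,U_{J,I}^e=2\pi h_J^2\,U_{J,I}^{e-2}-\sum_{i\in I\setminus J}\delta_{J,i}\,U_{J+i,I}^{e-1}.
\end{equation}
Start from $\sum_{j\in I}U_{\{j\},I}^d$ and use~\eqref{eq:rec} to eliminate the terms with $e=d,d-1,\ldots,1$ in turn. By~\eqref{eq:C}, the coefficient accumulated by $U_{J,I}^e$ is $C_J^e$ for $e\geq0$. That of $U_{J,I}^{-1}$ is $2\pi h_J^2C_J^1$. Hence
\begin{equation}\label{eq:WU}
\sum_{j\in I}U_{\{j\},I}^d=W_I .
\end{equation}
Together with~\eqref{eq:VU} and $f=\Lambda V(\tau)$, this proves Proposition~\ref{prop:pdf}.

It remains to prove Lemma~\ref{lem:ode}. Its first assertion follows from~\eqref{eq:WU} and $(U_{J,I}^e)'=\pi U_{J,I}^{e-2}$. Use this relation to define $U_{J,I}^{-2}$ and $U_{J,I}^{-3}$ for $t>\rho_I^2$. Differentiating~\eqref{eq:rec} gives the same identity with $e-2$ in place of $e$, so~\eqref{eq:rec} also holds for $e=0$ and $e=-1$. These two cases are the equations in~\eqref{eq:ode}.

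\end{document}
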